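\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{ftheorem}[theorem]{Featured Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\TV}{\operatorname{TV}}

\title{Basis Pursuit on sub-dictionaries of a coherent dictionary:\\
dimension-free sampling and paving}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $\ell_1$-recovery in an arbitrary real dictionary $\Phi$ with unit norm atoms, coherence $\mu<1$ and $B=\|\Phi\|^2$. Let the support be drawn by Poisson or coherence rejective sampling at a rate $p\le c(\mu,\eta)B^{-2}$. We show that it can be trimmed, each atom being drawn and then discarded with probability at most $\eta p$, so that what remains is always well-conditioned and Basis Pursuit recovers every vector supported on it. For fixed $\mu$, $B$ and $\eta$ the admissible sparsity is linear in the dimension. As a consequence we bound the expected $\ell_1$-error of Basis Pursuit on the untrimmed support. If $\mu<1/m$ for an integer $m$, the rate improves to order $B^{-1-1/m}$, and this exponent is optimal for every $m$. We also prove a Kadison--Singer theorem for Basis Pursuit: the dictionary is a union of $O(B^2(1-\mu)^{-6})$ well-conditioned sub-dictionaries on each of which recovery is exact. The power of $B$ is again optimal.
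\end{abstract}

\section{Introduction}
A sparse model $y=\Phi x$ in a dictionary $\Phi=(\phi_1,\dots,\phi_K)\in\R^{d\times K}$ with $\|\phi_j\|_2=1$ is most useful if the active atoms are well-conditioned and if $x$ can be found from $y$, for instance by Basis Pursuit, which minimises $\|z\|_1$ subject to $\Phi z=y$. General guarantees for both rely on a small coherence $\mu=\max_{i\ne j}|\ip{\phi_i}{\phi_j}|$. The worst case theory covers fewer than $(1+1/\mu)/2$ atoms, \cite{doel03,grni03}. The classical average case theory reaches $d/\log K$ atoms of a tight frame, but needs $\mu\lesssim1/\log K$ and, for recovery, random signs, \cite{tr08,capl09,chda12}. Redundant Gabor and wavelet frames and their unions do not qualify, since their coherence does not decrease with $d$. For special families, such as oversampled Fourier dictionaries, one can instead combine separation of the support with decay of the Gram matrix, \cite{cafe14}.

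Schnass, \cite{sc26}, proposed a random model that makes sense in every coherent dictionary: draw the atoms independently and condition on their being mutually incoherent. She proved that the result is well-conditioned with high probability, for sizes up to order $d/\log K$ and a coherence cut-off of order $1/\log K$. This leads to the question whether such signals can also be recovered, and whether anything has to deteriorate with the dimension.

At first sight the answer is discouraging. Take the six atoms $\phi_{ab}=(e_a+e_b)/\sqrt2$ in $\R^4$ and let $\Phi$ be the orthogonal sum of $d/4$ such blocks, so that $\mu=1/2$ and $\|\Phi\|^2=3$. In each block
\begin{equation}\label{square}
\phi_{12}+\phi_{34}=\phi_{13}+\phi_{24}.
\end{equation}
A random support with many more than $\sqrt d$ atoms contains two orthogonal atoms of one block, even if we condition on its being orthonormal, and then the $\ell_1$-minimiser need not be unique. So exact recovery with high probability is impossible. However, only a small share of the support is involved in this failure. We show that this is so in every dictionary. Throughout, $c$ and $C$ denote positive absolute constants.

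\begin{ftheorem}\label{featured}
Let $\Phi$ be a $d\times K$ dictionary with coherence $\mu<1$.

(a) Let $\eta\in(0,1/2]$ and draw $J$ by Poisson or coherence rejective sampling at rate $p=S/K$, where
\[
1\le S\le c\,\eta^4(1-\mu)^6\,K/\|\Phi\|^4 .
\]
Then there is a random $I\subseteq J$ with $\P(j\in J\setminus I)\le\eta p$ for every $j$, such that for every outcome $\|\Phi_I^\top\Phi_I-\Id\|\le\eta$ and Basis Pursuit recovers all vectors supported on $I$.

(b) The atoms can be partitioned into at most $C\|\Phi\|^4/(1-\mu)^6$ sets $I$, such that for each of them $\|\Phi_I^\top\Phi_I-\Id\|\le1/2$ and Basis Pursuit recovers all vectors supported on $I$.
\end{ftheorem}

In both parts Basis Pursuit runs on the full dictionary and does not know $I$. For a tight frame $K/\|\Phi\|^4=d^2/K$, so at fixed redundancy and coherence $S$ may be proportional to $d$. The trimming need not be carried out: (a) implies a bound on the expected error of Basis Pursuit for the original support $J$, also when only of the order of $S\log(eK/S)$ Gaussian measurements of the signal are available.

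Recovery on random supports at linear sparsity has recently been studied for subsampled unitary matrices and in connection with Gaussian phase transitions, \cite{chzh26,proj26}. By \eqref{square}, any theorem on exact recovery with probability tending to one needs more than constant bounds on $\mu$ and $\|\Phi\|$. The closest dimension-free results are the restricted invertibility theorem of Bourgain and Tzafriri, \cite{botz87}, and the solution of the Kadison--Singer problem, \cite{mss15,bcms19}. They concern the Gram matrix of the selected atoms, whereas recovery depends on all atoms that were not selected as well. Elton's theorem, \cite{el83}, finds large sets of vectors in a normed space that span $\ell_1$ up to a constant, whereas exact recovery requires an isometry. To our knowledge, under the hypotheses above not even the existence of one support of size proportional to $d$ with exact recovery was known.

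The proof starts from a sample that is too large and halves it repeatedly. This follows Talagrand, \cite{ta90}; a related thinning step appears in \cite{proj26}. Both use the contraction principle, which bounds an expected supremum. We replace it with a statement that holds for every outcome and charges each atom a small probability of being discarded, Proposition~\ref{halving}. It combines the shifting proof of the Sauer--Shelah lemma, in the edge counting form of \cite{ha95}, with densities that are almost invariant under translation. We take the latter idea from the recent work on vector balancing in \cite{gfl26,kalo26,aksr26b}.

Section~\ref{sec:model} fixes the notation and the sampling model and lists the auxiliary results. Section~\ref{sec:main} contains the general theorems and their proofs. The auxiliary lemmas and the optimality of the exponents are proved in the appendices.

\section{Notation and Sampling Model}\label{sec:model}
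For $I\subseteq[K]=\{1,\dots,K\}$ we write $A_I$ for the columns of a matrix $A$ indexed by $I$, and $h_I$ for the restriction of a vector $h$. Restriction precedes transposition. The operator norm is $\|\cdot\|$, and $\TV$ is the total variation distance, that is, half the $\ell_1$-distance of two laws. A dictionary always has unit norm columns. We set $H=\Phi^\top\Phi-\Id$ and $B=\|\Phi\|^2\ge1$, and for $p\in[0,1]^K$
\[
\gamma(p)=\|\Phi\diag(p)\Phi^\top\| .
\]
For a constant rate, $\gamma(p)=pB$. Testing with $\phi_j$ shows that for every $j$
\begin{equation}\label{rows}
p_j\le\gamma(p),\qquad \sum_i p_iH_{ij}^2\le\gamma(p),\qquad \sum_iH_{ij}^2\le B .
\end{equation}

\begin{definition}[Sub-Poisson sampling]
A random set $J\subseteq[K]$ is \emph{sub-Poisson} with rates $p$ if
\[
(1-p_j)\,\P(J=A\cup\{j\})\le p_j\,\P(J=A)\qquad\text{whenever }j\notin A .
\]
\end{definition}
Equality throughout gives Poisson sampling, where the atoms are included independently with probabilities $p_j$. Coherence rejective sampling, \cite{sc26}, is Poisson sampling conditioned on containing none of a list of forbidden pairs, usually those with $|H_{ij}|>\mu_0$. It is sub-Poisson, because subsets of admissible sets are admissible. For the cut-off $\mu_0$ its inclusion probabilities lie between $p_j(1-\gamma(p)/\mu_0^2)$ and $p_j$, by \eqref{rows} and a union bound over the forbidden partners of $j$.

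We express recovery through the robust null space property, see \cite[Chapter~4]{fora13}.
\begin{definition}[Recoverable sets]
Let $0\le\theta<1$ and $\tau\ge0$. A set $I$ is \emph{$(\theta,\tau)$-recoverable} if
\begin{equation}\label{nsp}
\|h_I\|_1\le\theta\|h_{I^c}\|_1+\tau\|\Phi h\|_2\qquad\text{for all }h\in\R^K .
\end{equation}
It is \emph{recoverable} if this holds for some such $\theta$ and $\tau$.
\end{definition}
The property passes to subsets. If $\|y-\Phi x\|_2\le\nu$ and $\hat x$ minimises $\|z\|_1$ subject to $\|\Phi z-y\|_2\le\nu$, then $h=\hat x-x$ satisfies $\|\Phi h\|_2\le2\nu$ and $\|h_{I^c}\|_1\le\|h_I\|_1+2\|x_{I^c}\|_1$. Together with \eqref{nsp} this gives
\begin{equation}\label{error}
\|\hat x-x\|_1\le\frac{4}{1-\theta}\big(\|x_{I^c}\|_1+\tau\nu\big).
\end{equation}
In particular, without noise every $x$ supported on $I$ is the unique minimiser.

We need four lemmas, which are proved in Appendix~\ref{app:lemmas}. The first is a standard coupling.
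\begin{lemma}\label{coupling}
A sub-Poisson set $J$ can be coupled with a Poisson set $J'$ with the same rates so that $J\subseteq J'$.
\end{lemma}
The second trims a Poisson sample to a well-conditioned one. It is an atom by atom version of the random selection in \cite{botz87}. Its proof uses a determinantal weight, as \cite{aksr26a} does for Gaussian matrix series.
\begin{lemma}\label{conditioning}
Let $W_0$ be Poisson with rates $q$ and let $r\in(0,1/2]$. There is a random $W\subseteq W_0$ such that always $\|\Phi_W^\top\Phi_W-\Id\|\le r$, and $\P(j\in W_0\setminus W)\le33\,q_j\gamma(q)/r^2$ for every $j$.
\end{lemma}
The third provides an almost translation invariant density on an intersection of slabs. For a matrix $V\in\R^{K\times W}$ with rows $v_l$ and parameters $b,T>0$ define $\xi_j=\xi_j(V)>0$ by
\begin{equation}\label{xi}
\xi_j^2=\frac1{T^2}+\frac{18}{b^2}\sum_{l:\,v_l\ne0}V_{lj}^2\exp\Big(-\frac{b^2}{2T^2\|v_l\|_2^2}\Big),\qquad j\in W .
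\end{equation}
Note that $\xi_j$ does not increase when other columns of $V$ are removed.
\begin{lemma}\label{density}
There is a continuous probability density $\rho$ on $\R^W$ that vanishes unless $\|Vz\|_\infty\le2b$ and satisfies $\int|\rho(z+e_j)-\rho(z)|\,dz\le\xi_j$ for all $j\in W$.
\end{lemma}
The last two results are known and are needed only for the paving theorem. The first is the balancing principle of Guo, Fang and Lu, \cite{gfl26}, in the discrete form of Karingula and Lovett, \cite{kalo26}, whose short argument we include for completeness.
\begin{lemma}\label{balancing}
Let $X$ be a random vector in $\R^n$ with finite support and let $u_1,\dots,u_k\in\R^n$ satisfy $\TV(X,X+u_j)\le1/3$. Then there are signs $\sigma_j$ such that $\E X+\frac16\sum_j\sigma_ju_j$ lies in the convex hull of the support of $X$.
\end{lemma}
\begin{proposition}[Bownik, Casazza, Marcus \& Speegle, \cite{bcms19}]\label{riesz}
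For every dictionary, $[K]$ can be partitioned into at most $CB$ sets $W$ with $\|\Phi_W^\top\Phi_W-\Id\|\le1/2$.
\end{proposition}

\section{Main results}\label{sec:main}
The first theorem contains Featured Theorem~\ref{featured}(a) as the case $m=1$ with constant rates.

\begin{theorem}[Sampling]\label{sampling}
Let $m\ge1$ be an integer with $\eps:=1-m\mu>0$ and let $\eta\in(0,1/2]$. Let $J$ be sub-Poisson with rates $p$, where $S:=\sum_jp_j\ge1$ and
\begin{equation}\label{condition}
\gamma(p)\le\frac{c\,\eps^6\eta^4}{m\,B^{1/m}} .
\end{equation}
Then there is a random set $I\subseteq J$ with $\P(j\in J\setminus I)\le\eta p_j$ for every $j$, such that for every outcome $\|\Phi_I^\top\Phi_I-\Id\|\le\eta$ and $I$ is $(1-\eps/2,\tau)$-recoverable with $\tau=14\sqrt{S/(\eps\eta)}$.
\end{theorem}

\begin{theorem}[Paving]\label{paving}
If $\eps:=1-\mu>0$, then $[K]$ can be partitioned into at most $CB^2/\eps^6$ sets $I$, each of which satisfies $\|\Phi_I^\top\Phi_I-\Id\|\le1/2$ and is $(1-\eps/2,2\sqrt d)$-recoverable.
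\end{theorem}

Because Theorem~\ref{sampling} controls each atom separately, it gives error bounds for the untrimmed model with an arbitrary amplitude profile.

\begin{corollary}\label{recovery}
In the setting of Theorem~\ref{sampling} fix $\omega\in[0,\infty)^K$. Let $x$ be supported on $J$ with $|x_j|\le\omega_j$; otherwise $x$ may depend on $J$ in any way.

(a) Basis Pursuit with noise level $\nu$ satisfies
$\E\|\hat x-x\|_1\le\frac8\eps\big(\eta\sum_jp_j\omega_j+\tau\nu\big)$.

(b) Let $A$ be an independent $n\times d$ standard Gaussian matrix with $n\ge C\eps^{-3}\eta^{-1}S\log(eK/S)$. With probability at least $1-e^{-cn}$ over $A$, for all outcomes of $(J,I,x)$ every minimiser of $\|z\|_1$ subject to $A\Phi z=A\Phi x$ satisfies $\|\hat x-x\|_1\le16\|x_{J\setminus I}\|_1/\eps$. For such $A$ recovery is exact if $x$ is supported on $I$, and in general the expected error is at most $16\eta\sum_jp_j\omega_j/\eps$.
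\end{corollary}

Let us discuss the size of the bounds. For a tight frame, constant rates and fixed $\eps,\eta$, condition \eqref{condition} allows
\[
S\asymp\frac dm\Big(\frac dK\Big)^{1/m}.
\]
If $\mu\le1/(2\log(eK/d))$ we can take $m=\lfloor\log(eK/d)\rfloor$ and reach $S\asymp d/\log(eK/d)$, the order known for Gaussian matrices, \cite{fora13}. So after trimming, the redundancy $K/d$ takes the place of $K$ in both classical conditions, and the signs are arbitrary.

For fixed coherence the powers of $B$ cannot be improved. For Theorem~\ref{paving}, take all atoms $(e_a+e_b)/\sqrt2$, $a<b$, in $\R^d$ with $d\ge4$. Here $\mu=1/2$ and $B=d-1$. Any two atoms occur together in a relation of the form \eqref{square}, so no pair is recoverable and $\binom d2\ge B^2/2$ sets are needed. Theorem~\ref{sampling} allows constant rates of order $B^{-1-1/m}$, and the following converse is proved in Appendix~\ref{app:sharp}.

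\begin{proposition}\label{sharp}
Fix $m\ge1$. For every sufficiently large integer $D$ and all $d\ge d_0(m,D)$ there is a $d\times K$ dictionary with $\mu\le1/(m+1)$ and $D/2\le K/d\le B\le2(m+1)D$ that has the following property. With probability at least $9/10$, a Poisson sample at rate $p=4096\,D^{-1-1/m}$ contains no recoverable set of size $2pK/3$ or more.
\end{proposition}

We have not optimised the powers of $\eps$ and $\eta$, and the absolute constants are far from practical. Nor do we claim that $I$ or the partition can be computed efficiently; the decoder needs neither.

\subsection{Halving}
Both theorems rest on the next proposition. It produces an almost uniformly random subset of the columns of $V$ that carries at most half of $\|V^\top h\|_1$, up to a small error, for all $h$ at once.

\begin{proposition}\label{halving}
Let $V\in\R^{K\times W}$ and $b,T>0$. There is a random set $I\subseteq W$ whose law $P$ has the following properties.
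\begin{enumerate}
\item[(i)] $P(A\cup\{j\})\le P(A)$ whenever $j\notin A$.
\item[(ii)] $\P(j\in I)\ge(1-\xi_j)/2$ for all $j\in W$.
\item[(iii)] For every outcome, $\|V_I^\top h\|_1\le\frac12\|V^\top h\|_1+2b\|h\|_1$ for all $h\in\R^K$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $F\ge0$ be a function on $\{0,1\}^W$. To \emph{sort} $F$ in direction $j$ means to replace, for every $\delta$ with $\delta_j=0$, the values $F(\delta)$ and $F(\delta+e_j)$ by their maximum and their minimum, in this order. Let $F^*$ be the result of sorting once in each direction, in a fixed order. Then $F^*$ has the same sum as $F$. It is non-increasing in every coordinate, because sorting in one direction preserves monotonicity in the others. Further, the elementary inequality
\begin{equation}\label{sort}
|\max(\alpha,\beta)-\max(\alpha',\beta')|+|\min(\alpha,\beta)-\min(\alpha',\beta')|\le|\alpha-\alpha'|+|\beta-\beta'|
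\end{equation}
shows that sorting increases none of the quantities
\[
D_j(F)=\sum_{\delta:\,\delta_j=0}|F(\delta)-F(\delta+e_j)| .
\]

Say that $F$ \emph{shatters} $A\subseteq W$ if every element of $\{0,1\}^A$ is the restriction of a point where $F>0$. If $F$ shatters $A$ after sorting in direction $j$, it did so before. This is clear for $j\notin A$. For $j\in A$, every pattern on $A\setminus\{j\}$ extends to a point $\delta$ with $\delta_j=1$ at which the sorted function is positive, and then $F$ was positive at both $\delta$ and $\delta-e_j$. Since $F^*$ is non-increasing, $F^*(\one_A)>0$ implies that $F^*$, and hence $F$, shatters $A$.

Now take $\rho$ from Lemma~\ref{density} and set
\[
F_a(\delta)=2^{-|W|}\rho(a+\delta)\quad\text{for }a\in\R^W,\qquad P(A)=\int F_a^*(\one_A)\,da .
\]
This is a probability law and satisfies (i). Property (ii) follows from
\[
1-2\,\P(j\in I)=\int D_j(F_a^*)\,da\le\int D_j(F_a)\,da=\frac12\int|\rho(z+e_j)-\rho(z)|\,dz\le\xi_j .
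\]
For (iii) let $P(I)>0$, so that some $F_a$ shatters $I$. Given $h$, put $f=V^\top h$. There are $\delta,\delta'$ with $\rho(a+\delta)>0$ and $\rho(a+\delta')>0$ such that $z=\delta-\delta'$ satisfies $z_jf_j=|f_j|$ for all $j\in I$. We have $\|z\|_\infty\le1$ and $\|Vz\|_\infty\le4b$, and therefore
\[
\|f_I\|_1-\|f_{W\setminus I}\|_1\le\ip zf=\ip{Vz}h\le4b\|h\|_1 .
\]
Adding $\|f\|_1$ and dividing by two gives (iii).
\end{proof}

We apply this to the Gram matrix with its largest entries removed. Let $\eps=1-m\mu>0$. For $W\subseteq[K]$ split the $K\times W$ matrix $H_W$ as
\[
H_W=L+V .
\]
For $l\notin W$, row $l$ of $L$ retains the $m$ entries of row $l$ of $H_W$ that are largest in modulus and is zero elsewhere. Ties are broken by index, and all entries are retained if $|W|\le m$. For $l\in W$, row $l$ of $L$ is zero. We call $V$ the \emph{remainder} of $W$.

\begin{lemma}\label{remainder}
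Let $V$ be the remainder of $W$.

(a) Assume that $\|\Phi_W\|^2\le3/2$ and that $I\subseteq W$ satisfies
\begin{equation}\label{goal}
\|V_I^\top h\|_1\le\frac\eps8\big(\|V^\top h\|_1+\|h\|_1\big)\qquad\text{for all }h\in\R^K .
\end{equation}
Then $I$ is $(1-\eps/2,\,2\sqrt{|W|})$-recoverable.

(b) For $j\in W$, with the innermost sum running over ordered $m$-tuples of distinct elements of $W\setminus\{j\}$,
\begin{equation}\label{xibound}
\xi_j^2\le\frac1{T^2}+\frac{18}{b^2}\bigg[\sum_{l\in W}H_{lj}^2+\Big(\frac{2mT^2}{b^2}\Big)^m\sum_{l=1}^KH_{lj}^2\sum_{i_1,\dots,i_m}H_{li_1}^2\cdots H_{li_m}^2\bigg].
\end{equation}
\end{lemma}

\begin{proof}
(a) By construction
\[
\Phi_W^\top\Phi h=h_W+L^\top h+V^\top h\qquad\text{and}\qquad\|L^\top h\|_1\le(1-\eps)\|h_{W^c}\|_1 .
\]
Put $\Delta=\|\Phi_W^\top\Phi h\|_1\le\sqrt{3|W|/2}\,\|\Phi h\|_2$. We use the identity twice. Solving for $V^\top h$ gives $\|V^\top h\|_1\le\|h\|_1+\Delta$. Solving for $h_W$, restricting to $I$ and inserting \eqref{goal} then gives
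\[
\|h_I\|_1\le\Delta+(1-\eps)\|h_{I^c}\|_1+\frac\eps8\big(2\|h\|_1+\Delta\big).
\]
Hence $(1-\eps/4)\|h_I\|_1\le(1-3\eps/4)\|h_{I^c}\|_1+\frac98\Delta$, and so $\|h_I\|_1\le(1-\eps/2)\|h_{I^c}\|_1+\frac32\Delta$.

(b) For $l\in W$ we bound the exponential in \eqref{xi} by one. For $l\notin W$ we use $e^{-x}\le(m/x)^m$ to bound it by $(2mT^2/b^2)^m\|v_l\|_2^{2m}$. Any sum of $H_{li}^2$ over $i\in W$ that omits at most $m$ indices is at least $\|v_l\|_2^2$. Summing successively over $i_m,\dots,i_1$, each time omitting $j$ and the earlier indices, shows that the innermost sum in \eqref{xibound} is at least $\|v_l\|_2^{2m}$.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{sampling}]
We may assume that $J$ is Poisson. Otherwise we couple it with a Poisson set $J'\supseteq J$ by Lemma~\ref{coupling}, draw the trimmed set $I'$ conditionally on $J'$, and take $I=I'\cap J$. Then $J\setminus I\subseteq J'\setminus I'$, and the other conclusions pass to subsets. Set
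\[
k=\lceil\log_2(8/\eps)\rceil,\qquad q=2^kp,\qquad b=\frac\eps{32},\qquad T=\frac{6k}\eta,\qquad\gamma=\gamma(q).
\]
Since $2^k\le16/\eps$ and $k^4\le21\cdot2^k$, condition \eqref{condition} with $c$ small enough implies
\begin{equation}\label{small}
\gamma\le mB^{1/m}\gamma\le\frac{b^4}{18\,T^4}.
\end{equation}
In particular $q_j\le\gamma<1$ and $33\gamma/\eta^2\le\eta/3$.

\emph{Oversampling.} Let $W_0$ be Poisson with rates $q$ and take $W\subseteq W_0$ from Lemma~\ref{conditioning} with $r=\eta$. If $|W_0|>1+3\cdot2^kS/\eta$, replace $W$ by the empty set. Given $j\in W_0$, this happens with probability at most $\eta/3$ by Markov's inequality. Thus
\begin{equation}\label{inW}
\P(j\in W)\ge(1-2\eta/3)\,q_j,\qquad|W|\le\frac{49\,S}{\eps\eta},\qquad\|\Phi_W^\top\Phi_W-\Id\|\le\eta .
\end{equation}
Let $V$ be the remainder of $W$ and $\xi_j=\xi_j(V)$. The right hand side of \eqref{xibound} can only grow if $W$ is replaced by $W_0$, and as $H_{jj}=0$ it is then independent of the event $j\in W_0$. The indices $i_1,\dots,i_m$ are distinct, so by \eqref{rows} the innermost sum has expectation at most $\gamma^m$. Therefore
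\[
\E\big[\one_{j\in W}\,\xi_j^2\big]\le q_j\bigg(\frac1{T^2}+\frac{18}{b^2}\Big[\gamma+\Big(\frac{2T^2\,mB^{1/m}\gamma}{b^2}\Big)^m\Big]\bigg)\le\frac{4q_j}{T^2}.
\]
In the last step we used \eqref{small}, which gives $\gamma\le b^2/(18T^2)$ and bounds the base of the $m$-th power by $b^2/(9T^2)\le1$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{meanxi}
k\,\E\big[\one_{j\in W}\,\xi_j\big]\le2kq_j/T=\eta q_j/3 .
\end{equation}

\emph{Halving $k$ times.} Put $I_0=W$ and keep $V$ fixed. For $t=1,\dots,k$, conditionally on everything drawn so far, draw $I_t\subseteq I_{t-1}$ by applying Proposition~\ref{halving} to $V_{I_{t-1}}$. By (i) its conditional law is sub-Poisson with rates $1/2$. So by Lemma~\ref{coupling} we can draw with it a set $U_t\supseteq I_t$ whose conditional law is uniform on the subsets of $[K]$. The sets $W_0,U_1,\dots,U_k$ are then independent, and
\[
J=W_0\cap U_1\cap\dots\cap U_k
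\]
is Poisson with rates $p$ and contains $I=I_k$.

By (ii), and since removing columns does not increase $\xi_j$, an element $j\in W$ survives all steps with conditional probability at least $2^{-k}(1-k\xi_j)$. With \eqref{inW} and \eqref{meanxi} we obtain $\P(j\in I)\ge(1-\eta)p_j$, that is, $\P(j\in J\setminus I)\le\eta p_j$. Finally, iterating (iii) gives for every outcome and every $h$
\[
\|V_I^\top h\|_1\le2^{-k}\|V^\top h\|_1+4b\|h\|_1 .
\]
This implies \eqref{goal}. Lemma~\ref{remainder}(a) and \eqref{inW} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{paving}]
We take $m=1$, $T=2500$, $b=\eps/18432$ and $R=\lceil108\,T^4B/b^4\rceil$, and refine the partition in three stages.

First, Proposition~\ref{riesz} gives at most $CB$ sets $W_0$ with $\|\Phi_{W_0}^\top\Phi_{W_0}-\Id\|\le1/2$. In each of them $\sum_{i\in W_0}H_{li}^2\le3/2$ for every $l\in[K]$.

Second, give each pair $i\ne j$ in $W_0$ the weight $H_{ij}^2+\sum_{l=1}^KH_{li}^2H_{lj}^2$. By \eqref{rows} the pairs containing a given $j$ have total weight at most $3B$. Split $W_0$ into $R$ classes so that the total weight of the pairs within classes is minimal. No $j$ can profit from changing class, so its pairs within its own class $W$ have weight at most $3B/R$. For the remainder $V$ of $W$, \eqref{xibound} now gives
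\[
\xi_j^2\le\frac1{T^2}+\frac{36\,T^2}{b^4}\cdot\frac{3B}R\le\frac2{T^2},\qquad\text{so}\qquad\xi_j\le\frac1{1728}\quad\text{for all }j\in W .
\]

Third, we claim that every $U\subseteq W$ splits into two sets $I$ that both satisfy
\begin{equation}\label{split}
\|V_I^\top h\|_1\le\frac58\|V_U^\top h\|_1+864\,b\|h\|_1\qquad\text{for all }h .
\end{equation}
Let $P$ be the law from Proposition~\ref{halving} for $V_U$, and let $X\in\mathbb Z^U$ be the sum of the indicator vectors of $144$ independent samples from $P$. Fix $j\in U$. Average $P$ with its image under flipping coordinate $j$. By (i) and (ii) the average is within total variation distance $\xi_j/2$ of $P$, and under it coordinate $j$ is a fair bit independent of the others. A binomial variable with parameters $144$ and $1/2$ differs in total variation from its shift by one by its largest point mass, which is at most $1/12$. Hence
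\[
\TV(X,X\pm e_j)\le144\,\xi_j+\frac1{12}\le\frac16 .
\]
Apply Lemma~\ref{balancing} to a pair of independent copies of $X$ and the vectors $u_j=(e_j,-e_j)$. We obtain $\sigma\in\{-1,1\}^U$ such that both points $\E X\pm\sigma/6$ lie in the convex hull of the support of $X$. Let $f=V_U^\top h$. By (iii), every point $\zeta$ of this hull satisfies $\sum_j(\zeta_j-72)|f_j|\le288\,b\|h\|_1$. By (ii), $\E X_j\ge72-1/24$. Consequently
\[
\Big|\sum_{j\in U}\sigma_j|f_j|\Big|\le\frac14\|f\|_1+1728\,b\|h\|_1 ,
\]
and the two sign classes of $\sigma$ satisfy \eqref{split}.

Let $k$ be minimal with $(5/8)^k\le\eps/8$. Splitting $k$ times divides $W$ into $2^k\le C/\eps^2$ sets $I$ with
\[
\|V_I^\top h\|_1\le(5/8)^k\|V^\top h\|_1+2304\,b\|h\|_1\qquad\text{for all }h .
\]
This implies \eqref{goal}, so Lemma~\ref{remainder}(a) applies, and $|W|\le d$ because $\Phi_W$ is injective. Altogether there are at most $CB\cdot R\cdot C\eps^{-2}=O(B^2\eps^{-6})$ sets.
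\end{proof}

\begin{proof}[Proof of Corollary~\ref{recovery}]
We have $\E\|x_{I^c}\|_1\le\sum_j\omega_j\,\P(j\in J\setminus I)\le\eta\sum_jp_j\omega_j$, so (a) follows from \eqref{error}.

For (b), let $I$ be $(1-\eps/2,\tau)$-recoverable and suppose that $\|h_I\|_1>(1-\eps/4)\|h_{I^c}\|_1$. Then \eqref{nsp} gives $\frac\eps4\|h_{I^c}\|_1<\tau\|\Phi h\|_2$. So $\Phi h\ne0$ and $\|h\|_1\le M\|\Phi h\|_2$ with $M=9\tau/\eps$. Thus $\Phi h/\|\Phi h\|_2$ belongs to the set $\mathcal T$ of unit vectors in $M\operatorname{conv}\{\pm\phi_j\}$, which does not depend on $I$.

The convex hull of $2K$ unit vectors, intersected with the centred ball of radius $s\le1$, has Gaussian width at most $C\sqrt{\log(e+Ks^2)}$, \cite{be19}. Since $M^2\ge S$, the squared width of $\mathcal T$ is at most $CM^2\log(eK/S)$. By Gordon's theorem, \cite{go88}, $\ker A$ misses $\mathcal T$ with probability at least $1-e^{-cn}$ once $n$ exceeds a sufficiently large constant multiple of this bound. In that case $\|h_I\|_1\le(1-\eps/4)\|h_{I^c}\|_1$ for all $h\in\ker A\Phi$, which is all that the derivation of \eqref{error} uses when $\nu=0$.
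\end{proof}

\appendix
\section{Proof of Lemmas~\ref{coupling}--\ref{balancing}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{coupling}]
Summing the defining inequality over the states of $j+1,\dots,K$ shows that $\pi_j=\P(j\in J\mid J\cap[j-1])\le p_j$. Take independent uniform variables $u_j$ on $[0,1]$. For $j=1,\dots,K$ put $j$ into $J$ if $u_j<\pi_j$, and into $J'$ if $u_j<p_j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{conditioning}]
Write $\gamma=\gamma(q)$. We may assume $\gamma\le r^2/6$, since otherwise $W=\emptyset$ will do. Let $H_{A,A}$ be the principal submatrix of $H$ on $A$, and define the law of $W$ by
\[
\P(W=A)\ \propto\ \det\big(\Id-H_{A,A}^2/r^2\big)^2\prod_{j\in A}q_j\quad\text{if }\|H_{A,A}\|<r,
\]
and $\P(W=A)=0$ otherwise. The empty set has weight one. For $A$ with $\|H_{A,A}\|<r$ and $s=\pm1$, let $G^s_A$ be the positive definite matrix $(r\Id-sH_{A,A})^{-1}$, padded with zeros to size $K\times K$. Put
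\[
t_j^s(A)=\frac1r\,(He_j)^\top G_A^s\,He_j\ge0,\qquad\kappa_j(A)=\big(1-t_j^{+}(A)\big)_+^2\,\big(1-t_j^{-}(A)\big)_+^2\le1 .
\]
When $j\notin A$ is added to $A$, the Schur complement of $r\Id-sH_{A,A}$ in the enlarged matrix is $r(1-t_j^s(A))$. Therefore
\begin{equation}\label{birth}
\P(W=A\cup\{j\})=q_j\,\kappa_j(A)\,\P(W=A).
\end{equation}
Supersets of sets of probability zero have probability zero. So $W$ is sub-Poisson with rates $q$, and we can couple $W\subseteq W_0$.

Fix $s$ and $v\in\R^K$ and let $z(A)=G_A^sv$. If $j\notin A$ and $\kappa_j(A)>0$, block elimination gives
\[
z_j(A\cup\{j\})=\frac{v_j+s\ip{\phi_j}{\Phi z(A)}}{r\,(1-t_j^s(A))}.
\]
When we square this and apply \eqref{birth}, the factor $\kappa_j(A)$ absorbs $(1-t^s_j(A))^{-2}$. With $z=z(W)$ and $\|\Phi z\|_2^2\le\frac32\|z\|_2^2$ we get
\[
\E\|z\|_2^2\le\frac1{r^2}\sum_jq_j\,\E\big(v_j+s\ip{\phi_j}{\Phi z}\big)^2\le\frac2{r^2}\sum_jq_jv_j^2+\frac{3\gamma}{r^2}\,\E\|z\|_2^2 .
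\]
Hence $\E\|z\|_2^2\le4r^{-2}\sum_jq_jv_j^2$. Moreover $v^\top G_W^sv=z^\top(r\Id-sH)z\le2r\|z\|_2^2$. Taking $v=He_j$ and using \eqref{rows} yields $\E\,t_j^s(W)\le8\gamma/r^2$. Since $\kappa_j\ge1-2t_j^+-2t_j^-$, a last application of \eqref{birth} gives
\[
\P(j\in W)=q_j\,\E\big[\one_{j\notin W}\,\kappa_j(W)\big]\ge q_j\big(1-q_j-32\gamma/r^2\big)\ge q_j\big(1-33\gamma/r^2\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{density}]
For $s\in\R$ put $t=(|s|-1)_+$ and $g(s)=(1-t^3)_+^3$. This function is even and twice continuously differentiable, equals one on $[-1,1]$, and vanishes outside $(-2,2)$. On $(-2,2)$ let $\psi=-\log g$. Then
\[
0\le g\,\psi''=9t(2+t^3)(1-t^3)\le18,
\]
so $g$ is log-concave. Define
\[
\rho(z)\ \propto\ e^{-\|z\|_2^2/(2T^2)}\prod_l g\big(\ip{v_l}z/b\big),
\]
and let $\E$ denote expectation under $\rho$. The condition on the support is clear.

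Fix $l$ with $v_l\ne0$ and put $\sigma=T\|v_l\|_2/b$. The variable $s_l=\ip{v_l}z/b$ has a density proportional to $g(s)\varphi(s)$, where $\varphi(s)=e^{-s^2/(2\sigma^2)}u(s)$ and $u$ arises by integrating the remaining factors over the directions orthogonal to $v_l$. The function $u$ is even, and it is log-concave because marginals of log-concave functions are log-concave, \cite{pr73}. So $u$ is non-increasing on $[0,\infty)$, and $\varphi(s+1)\le e^{-1/(2\sigma^2)}\varphi(s)$ for $s\ge0$. As $\psi''$ vanishes on $[-1,1]$,
\[
\E\,\psi''(s_l)\le\frac{18\int_1^2\varphi}{\int_0^1\varphi}\le18\,e^{-1/(2\sigma^2)} .
\]
The density $\rho$ is twice continuously differentiable and decays rapidly together with these derivatives, so $\int\partial_j^2\rho=0$. Where $\rho>0$ we have $\partial_j^2\rho=\rho\,(\partial_j\log\rho)^2+\rho\,\partial_j^2\log\rho$, and elsewhere $\partial_j\rho=\partial_j^2\rho=0$. Thus
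\[
\E(\partial_j\log\rho)^2=-\E\,\partial_j^2\log\rho=\frac1{T^2}+\sum_l\frac{V_{lj}^2}{b^2}\,\E\,\psi''(s_l)\le\xi_j^2 .
\]
Finally $\int|\rho(z+e_j)-\rho(z)|\,dz\le\int|\partial_j\rho|=\E|\partial_j\log\rho|\le\xi_j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{balancing}, after \cite{kalo26}]
We use induction on $k$, for all $n$ simultaneously. The case $k=0$ is trivial. Let $P$ be the mass function of $X$ and $u=u_k$. Define a law on $\R^n\times\{0,1\}$ by
\[
Q(x,0)=\tfrac12\max\{P(x-\tfrac u2),P(x+\tfrac u2)\},\qquad Q(x,1)=\tfrac12\min\{P(x-\tfrac u2),P(x+\tfrac u2)\}.
\]
Its mean is $(\E X,\beta)$ with $\beta=\frac12(1-\TV(X,X+u))\ge1/3$. By \eqref{sort}, it satisfies the hypothesis for the vectors $(u_j,0)$, $j<k$. So for suitable signs, with $\zeta=\E X+\frac16\sum_{j<k}\sigma_ju_j$, the point $(\zeta,\beta)$ is a convex combination of points in the support of $Q$. Those with last coordinate one have total weight $\beta$.

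For a point $(x,0)$ of this combination at least one of $x\pm u/2$ lies in the support of $X$, and for a point $(x,1)$ both do. Hence $\zeta+tu/2$ lies in the convex hull of the support of $X$ for all $t$ in a closed subinterval of $[-1,1]$ of length $2\beta\ge2/3$. Such an interval contains $1/3$ or $-1/3$.
\end{proof}

\section{Proof of Proposition~\ref{sharp}}\label{app:sharp}
Put $s=m+1$, $\alpha=pD=4096\,D^{-1/m}$ and $N=\alpha d$. Draw independent uniformly random $s$-element sets $E_1,\dots,E_{Dd}\subseteq[d]$. Remove the index $i$ if $E_i$ has two points in common with another of these sets, or if some point of $E_i$ lies in at least $2sD$ of the others. The dictionary consists of the atoms $\phi_i=\one_{E_i}/\sqrt s$ for the remaining $i$. It has $\mu\le1/s$, and bounding $\|\Phi\|^2$ by the product of the largest row and column sums gives $B\le2sD$. Taking the trace gives $B\ge K/d$. Let $J_0$ be an independent Poisson sample of all $Dd$ indices at rate $p$, and let $J$ be its intersection with the remaining ones.

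We claim that for large $D$, and then large $d$, the following hold together with probability at least $9/10$.
\begin{enumerate}
\item At most $N$ indices are removed.
\item $|J_0|\le2N$, and at most $N/4$ of the sets $E_i$, $i\in J_0$, meet another one of them.
\item Every $X\subseteq\bigcup_{i\in J_0}E_i$ with $|X|\ge N/4$ contains $E_l$ for more than $N$ indices $l\notin J_0$.
\end{enumerate}
By Chernoff's bound, an index is removed with probability at most $s^4D/d+se^{-sD/3}$. This is negligible compared to $p$, so Markov's inequality gives the first item. The size of $J_0$ is binomial with mean $N\to\infty$, and the expected number of its sets that meet another one is at most $s^2\alpha N$. Since $\alpha\to0$ as $D\to\infty$, the second item follows.

For the third, condition on $J_0$ with $|J_0|\le2N\le Dd/2$ and on its sets. There are at most $2^{2sN}$ choices of $X$. For each of them the number of $l\notin J_0$ with $E_l\subseteq X$ is binomial with mean at least
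\[
\frac{Dd}2\Big(\frac\alpha8\Big)^s=\frac{512^m}{16}\,N\ge16\,sN .
\]
By Chernoff's bound it is at most $8sN$ with probability at most $e^{-2sN}$. The union bound $(2/e)^{2sN}$ tends to zero, which proves the claim.

Fix sets $E_i$ for which the three items hold with probability at least $9/10$ over $J_0$. Then $K\ge(1-p)Dd$, so $K/d\ge D/2$ and $2pK/3\ge N/2$. Suppose that the items hold and that $I\subseteq J$ is recoverable with $|I|\ge N/2$. On $\ker\Phi$ we have $|\sum_{i\in I}h_i|\le\theta\|h_{I^c}\|_1$. By the Hahn--Banach theorem there is a vector orthogonal to $\ker\Phi$ that equals one on $I$ and is bounded by $\theta$ in modulus elsewhere. So there is $w\in\R^d$ with
\[
\ip{\phi_i}w=1\quad\text{for }i\in I,\qquad|\ip{\phi_l}w|\le\theta<1\quad\text{for }l\notin I .
\]
Every $E_i$ with $i\in I$ contains a coordinate at which $w\ge1/\sqrt s$. By the second item these coordinates form a set $X$ with $|X|\ge N/4$. By the first and third items, $X$ contains $E_l$ for an atom $\phi_l$ of the dictionary with $l\notin J$. But then $\ip{\phi_l}w\ge1$, a contradiction.\qed

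\end{document}
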